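# A Short Proof of Margin Maximization by Gradient Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Nacson et al. (2019) concerns linear networks of any depth, trained by gradient descent on separable data with a loss whose tail is super-polynomial. It identifies the limit direction as the $L_2$ maximum-margin separator. We give a half-page proof from first principles: if the limit were any other separator, one fixed linear function of the first layer would be eventually non-decreasing and would also tend to $-\infty$. The proof uses no optimality multipliers. It also removes the assumptions that the gradients converge in direction, that the data and initialization are generic, and that the step sizes are bounded. A second short argument gives the asymptotic form of the iterates of a single layer. For tails $\exp(-u^\nu)$ it covers every $\nu>0$, where the earlier calculation required $\nu>1/4$.

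## 1 INTRODUCTION

When many predictors fit the training data, the optimization algorithm decides which one is learned. Linear classification of separable data is the basic example of this implicit bias. Soudry et al. (2018) proved that, for exponentially tailed losses, gradient descent (GD) selects the direction of the hard-margin support vector machine. Gunasekar et al. (2018) obtained the same limit for fully connected linear networks with the exponential loss, under convergence assumptions on the trajectory. Nacson et al. (2019) extended that result to super-polynomial tails and studied how the tail affects the rate.

The last two works identify the limit by verifying its Karush–Kuhn–Tucker (KKT) conditions. Most of their effort goes into extracting the multipliers from the gradients. Here we ask how much of this is necessary:

1. *Can the limit be identified without multipliers?* Yes. It is enough to determine the sign of the gradient along one explicit vector (Theorem 2).
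2. *Which assumptions does the theorem need?* Only that the loss tends to zero and that the parameters converge in direction to a separator. The data, the initialization and the positive step sizes are otherwise arbitrary.
3. *Do the single-layer rates need a high-order expansion?* No. If we measure the distance of the iterates from a moving disc, a first-order approximation of the loss suffices for light and heavy tails alike (Theorem 3).

## 2 SETUP AND REVIEW OF PREVIOUS RESULTS

We absorb the labels into the features $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$. The data are *separable* if some $\mathbf w$ has $\mathbf w^\top\mathbf x_n>0$ for all $n$. In that case the strictly convex problem
$$
\hat{\mathbf w}=\arg\min_{\mathbf w}\|\mathbf w\|^2\quad\text{s.t.}\quad \mathbf w^\top\mathbf x_n\ge1\ \text{ for all }n \tag{1}
$$
has a unique solution, and the maximum margin is $\gamma=1/\|\hat{\mathbf w}\|$. All norms are Euclidean. The empirical loss is $\mathcal L(\mathbf w)=\sum_n\ell(\mathbf w^\top\mathbf x_n)$.

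**Definition 1.** A differentiable loss $\ell$ is *strictly monotone* if $\ell>0$ and $\ell'<0$ everywhere, both tend to $0$ at $+\infty$, and $\limsup_{u\to-\infty}\ell'(u)<0$.

**Multilayer linear networks.** A network of depth $L$ has parameters $\mathcal W=(\mathbf W_1,\dots,\mathbf W_L)$ and represents the predictor $\mathcal P(\mathcal W)=\mathbf W_1\cdots\mathbf W_L\in\mathbb R^d$. Let $\mathcal W(t)$ be the GD iterates for $\mathcal L\circ\mathcal P$ with step sizes $\eta_t>0$. We write
$$
\mathbf w(t)=\mathcal P(\mathcal W(t)),\qquad u_n(t)=\mathbf w(t)^\top\mathbf x_n,\qquad \mathbf z(t)=-\nabla\mathcal L(\mathbf w(t))=-\sum_n\ell'(u_n(t))\,\mathbf x_n .
$$
Put $\mathbf v(t)=\mathbf W_2(t)\cdots\mathbf W_L(t)$, which is the scalar $1$ when $L=1$. By the chain rule, the first layer evolves as
$$
\mathbf W_1(t+1)=\mathbf W_1(t)+\eta_t\,\mathbf z(t)\mathbf v(t)^\top. \tag{2}
$$

**Assumption 1.** The loss is strictly monotone and $-\ell'(u)=e^{-f(u)}$, where $f$ is continuously differentiable for large $u$ and $uf'(u)\to+\infty$.

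The losses of Nacson et al. (2019, Assumption 1) are analytic and satisfy this assumption. Their main theorem is the following.

**Theorem 1** (Theorem 2 in Nacson et al. (2019), rephrased). *Let $\ell$ be analytic and satisfy Assumption 1. Fix a depth $L$ and a bounded sequence of step sizes. For almost all separable datasets and almost all initializations, $\mathbf w(t)/\|\mathbf w(t)\|\to\hat{\mathbf w}/\|\hat{\mathbf w}\|$, provided that*

- *(a) $\mathcal L(\mathbf w(t))\to0$;*
- *(b) $\mathcal W(t)/\|\mathcal W(t)\|$ has a limit $\overline{\mathcal W}$, and the predictor $\bar{\mathbf w}=\mathcal P(\overline{\mathcal W})$ has positive margin;*
- *(c) $\mathbf z(t)/\|\mathbf z(t)\|$ has a limit.*

Condition (b) is spelled out here as in their Appendix D. The proof there has three stages. It first bounds the support vectors' share of the gradient from below, using a smallest singular value that is positive for generic data. It then uses (c) to obtain limiting multipliers. Finally, it transfers these from the increments to the iterates by the Stolz–Cesàro theorem and checks the KKT conditions.

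**Rates for a single layer.** For $L=1$, Nacson et al. (2019, Theorem 3) bound the rate of margin convergence, again assuming that iterates and gradients converge in direction. Their Theorem 11 (Appendix J) avoids these assumptions for the tails $\exp(-u^\nu)$ with $\nu>1/4$. Its proof treats $\nu>1$ and $\nu<1$ separately, and uses a five-term approximation of $\mathbf w(t)$ in the second case.

## 3 MAIN RESULTS

### 3.1 Linear networks with general tails

Our first result contains Theorem 1.

**Theorem 2.** *Let $\ell$ satisfy Assumption 1. For every depth, every separable dataset, every initialization and every sequence of positive step sizes, conditions (a) and (b) imply*
$$
\lim_{t\to\infty}\frac{\mathbf w(t)}{\|\mathbf w(t)\|}=\frac{\hat{\mathbf w}}{\|\hat{\mathbf w}\|}.
$$

The complete proof is in Appendix B. The idea is that, if $\bar{\mathbf w}$ is not optimal, some multiple $\lambda\hat{\mathbf w}$ is shorter than $\bar{\mathbf w}$ and still has a larger smallest prediction. Because its smallest prediction is larger, every late gradient step pushes along $\mathbf q=\lambda\hat{\mathbf w}-\bar{\mathbf w}$. Because it is shorter, $\bar{\mathbf w}$ points against $\mathbf q$. So the iterates cannot escape to infinity in the direction $\bar{\mathbf w}$.

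**Remark 1.** Only the sign of $\eta_t$ is used, so the theorem also applies to normalized GD and to line searches. Only the update (2) is used, so the other layers may be trained by any rule under which (a) and (b) hold.

### 3.2 Rates of convergence

In this subsection $L=1$, and we assume nothing about convergence of the trajectory.

**Assumption 2.** The loss is strictly monotone, $\mathcal L$ is $\beta$-smooth, and the step sizes lie in a compact subinterval of $(0,2/\beta)$. Moreover $-\ell'(u)=(1+o(1))e^{-f(u)}$ as $u\to\infty$, where $f$ is twice differentiable with $f'>0$ on a half-line $[u_0,\infty)$, $u_0>0$. With $h=1/f'$,
$$
uf'(u)/\log u\to\infty\qquad\text{and}\qquad h'(u)\to0 .
$$

The tail conditions hold for $f(u)=u^\nu$ with any $\nu>0$. They also follow from the hypotheses $f'(u)=\Omega(u^{-1}\log^{1+\epsilon}u)$ and $|f''/f'|=O(1/u)$ of Nacson et al. (2019, Theorem 3), since then $|h'|=|f''|/f'^2=O(1/(uf'))$.

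Let $\mathcal S=\{n:\hat{\mathbf w}^\top\mathbf x_n=1\}$ index the support vectors, and let $V$ be their span. For almost all datasets the support vectors are linearly independent and $\hat{\mathbf w}=\sum_{n\in\mathcal S}\alpha_n\mathbf x_n$ with every $\alpha_n>0$ (Appendix C.1).

**Theorem 3.** *Let Assumption 2 hold. Let $\kappa>0$, and let $g_t\to\infty$ be any sequence with*
$$
\kappa\,(g_{t+1}-g_t)=(1+o(1))\,\eta_t e^{-f(g_t)}. \tag{3}
$$
*Put $h_t=h(g_t)$ and $H_t=\max_{t_0\le s\le t}h_s$, for a fixed large $t_0$. Then, for almost all separable datasets and every initialization,*
$$
\mathbf w(t)=g_t\hat{\mathbf w}+h_t\mathbf a+\mathbf b+o(H_t),
$$
*where $\mathbf a\in V$ is determined by $\mathbf a^\top\mathbf x_n=\log(\kappa/\alpha_n)$ for $n\in\mathcal S$, and $\mathbf b$ is a constant vector orthogonal to $V$.*

We prove this in Appendix C. The next two corollaries follow by substitution (Appendix D).

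**Corollary 1** (poly-exponential tails). *In Theorem 3, let $f(u)=u^\nu$ with $\nu>0$, and let the step size be a constant $\eta$. Define*
$$
g(t)=\log^{1/\nu}t+\tfrac1\nu\log\big(\nu\log^{1-1/\nu}t\big)\log^{1/\nu-1}t .
$$
*Then, with $\mathbf a$ independent of $\nu$,*
$$
\mathbf w(t)-g(t)\hat{\mathbf w}=
\begin{cases}
\mathbf b+o(1), & \nu>1,\\
\mathbf a+\mathbf b+o(1), & \nu=1,\\
\frac1\nu\, g(t)^{1-\nu}(\mathbf a+o(1)), & 0<\nu<1.
\end{cases}
$$

**Corollary 2** (margin). *In the setting of Theorem 3, let $\Gamma(t)=\gamma-\min_n u_n(t)/\|\mathbf w(t)\|$ and $C=\gamma^3\sum_{n\in\mathcal S}\alpha_n\log(\max_k\alpha_k/\alpha_n)$.*

1. *If $f'\to\infty$, then $\Gamma(t)=O\big(1/f^{-1}(\log t)\big)$.*
2. *If $f$ is concave, then $\liminf_t\Gamma(t)\log t\ge C$. For the exponential tail $f(u)=u$, $\Gamma(t)\log t\to C$.*

*The constant $C$ is positive for almost all datasets with at least two support vectors.*

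**Remark 2.** Corollary 1 recovers Theorem 11 of Nacson et al. (2019) and removes the restriction $\nu>1/4$. Corollary 2 recovers the bounds of their Theorem 3 for step sizes as in Assumption 2. Each earlier statement needs a small correction, which we have included.

- At $\nu=1$ the vector $\mathbf b$ cannot be omitted. With the single data point $(1,0)$, the second coordinate of $\mathbf w(t)$ never moves.
- The lower bound $\Omega(1/\log t)$ can fail with one support vector. For $N=d=1$, $\Gamma(t)$ is eventually zero.

## 4 DISCUSSION

The earlier proof of Theorem 1 determines the limit of the normalized gradient. To exclude a wrong limit of the iterates, one sign is enough. This is why the singular-value estimate, the multipliers and the averaging argument disappear, together with condition (c) and the genericity of the data.

The saving in Theorem 3 has a different source. To control the distance from a single reference path, one must control the accumulated approximation errors, and heavier tails call for more correction terms. Outside a disc around the path, the support vectors pull back strongly enough to absorb any vanishing relative error.

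Like Theorem 1, Theorem 2 is conditional on (a) and (b). We have not revisited the rates for $L>1$ or for normalized GD (Theorems 4 and 5 of Nacson et al., 2019).

# Appendix

## A Additional Related Work

1. **The closest argument.** Testing the updates against a good separator goes back to the analysis of the perceptron (Novikoff, 1962). Ji et al. (2020) test the gradient against the time-dependent vector $(1+\alpha)\bar{\mathbf u}-\mathbf w(t)/\|\mathbf w(t)\|$, where $\bar{\mathbf u}$ is the limit direction of the regularization path. They treat one layer, convex losses and small steps, and they do not need (b). Our $\mathbf q$ can be seen as a frozen version of their vector. Freezing it makes the potential linear, so that no discretization error arises.

2. **Other proofs for deep networks.** Ji and Telgarsky (2019) prove convergence through alignment of the layers, for exponential or logistic loss, with spanning support vectors and either gradient flow or particular step sizes. Ji and Telgarsky (2020) remove the spanning condition for gradient flow, using o-minimal structures. Yun et al. (2021) give another derivation from those results. For homogeneous networks, Lyu and Li (2020) obtain KKT points from a smoothed margin and approximate multipliers, and Gronich and Vardi (2026) obtain them from alignment of gradients and parameters. These works address matters that Theorem 2 does not, such as proving (a) and (b) or allowing nonlinear activations. They do so with longer arguments and under other restrictions on the loss or the dynamics.

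3. **Borrowed ingredients.** Multiplying the first layer by the limit of the remaining layers is from Gunasekar et al. (2018). The integral estimate (5) appears in Nacson et al. (2019, Appendix D), and the form $g\hat{\mathbf w}+h\mathbf a+\mathbf b$ is their heuristic ansatz (their Appendix C). Expanding a squared residual and separating out the support vectors follows Soudry et al. (2018), as do facts (i) and (ii) below. The condition $h'\to0$ is von Mises' condition from extreme value theory. Potentials that vanish on a "dead zone" are standard in adaptive control. Our final summation is a deterministic case of Robbins and Siegmund (1971). We reprove each of these ingredients where we use it.

## B Proof of Theorem 2

Let $R(t)=\|\mathcal W(t)\|$. By (a), every $u_n(t)\to\infty$, so $R(t)\to\infty$. Put $\bar{\mathbf v}=\overline{\mathbf W}_2\cdots\overline{\mathbf W}_L$. By (b),
$$
\mathbf W_1(t)/R(t)\to\overline{\mathbf W}_1,\qquad \mathbf v(t)/R(t)^{L-1}\to\bar{\mathbf v},\qquad \mathbf w(t)/R(t)^L\to\bar{\mathbf w}=\overline{\mathbf W}_1\bar{\mathbf v}.
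$$
Let $\mu=\min_n\bar{\mathbf w}^\top\mathbf x_n>0$, attained at $n=k$. It suffices to show that $\bar{\mathbf w}=\mu\hat{\mathbf w}$.

Suppose not. Then $\bar{\mathbf w}/\mu$ is feasible for (1) but not optimal, so we can choose $\lambda$ with $\mu<\lambda<\|\bar{\mathbf w}\|/\|\hat{\mathbf w}\|$. Set $\mathbf q=\lambda\hat{\mathbf w}-\bar{\mathbf w}$. By Cauchy–Schwarz and the constraints in (1),
$$
\mathbf q^\top\bar{\mathbf w}<0\qquad\text{and}\qquad \mathbf q^\top\mathbf x_n\ge\lambda-\bar{\mathbf w}^\top\mathbf x_n\ \text{ for all }n. \tag{4}
$$

**Step 1: $\mathbf q^\top\mathbf z(t)>0$ for all large $t$.** Consider the sum $\mathbf q^\top\mathbf z(t)=\sum_ne^{-f(u_n(t))}\,\mathbf q^\top\mathbf x_n$. By (4), its $k$-th term is positive. If its $n$-th term is negative, then (4) gives $\bar{\mathbf w}^\top\mathbf x_n>\lambda$, so eventually $u_n(t)/u_k(t)>\lambda/\mu$. Hence
$$
f(u_n(t))-f(u_k(t))=\int_{u_k(t)}^{u_n(t)}uf'(u)\,\frac{du}{u}\ \ge\ \log\frac\lambda\mu\cdot\inf_{u\ge u_k(t)}uf'(u)\ \to\ \infty. \tag{5}
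$$
Every negative term is therefore negligible compared with the $k$-th term.

**Step 2: the contradiction.** Let $\Phi(t)=\mathbf q^\top\mathbf W_1(t)\bar{\mathbf v}$. Since $\bar{\mathbf w}\ne0$, we have $\bar{\mathbf v}\ne0$, so $\mathbf v(t)^\top\bar{\mathbf v}>0$ for large $t$. By (2) and Step 1, for all large $t$,
$$
\Phi(t+1)-\Phi(t)=\eta_t\,\big(\mathbf q^\top\mathbf z(t)\big)\big(\mathbf v(t)^\top\bar{\mathbf v}\big)\ge0 .
$$
So $\Phi$ is bounded below. But $\Phi(t)/R(t)\to\mathbf q^\top\bar{\mathbf w}<0$ and $R(t)\to\infty$, so $\Phi(t)\to-\infty$. ∎

## C Proof of Theorem 3

Write $\varphi=-\ell'$ and $\delta_t=g_{t+1}-g_t$. All estimates are for sufficiently large $t$. In particular $\delta_t>0$, and $\sum_t\delta_t=\infty$.

### C.1 Auxiliary facts

**(i) For almost all datasets, the support vectors are independent and every $\alpha_n>0$.** By optimality in (1), $\hat{\mathbf w}$ lies in the cone generated by the support vectors. By Carathéodory's theorem it is a positive combination of linearly independent vectors $\mathbf x_n$, $n\in T\subseteq\mathcal S$. It therefore equals $\mathbf w_T$, the unique vector in their span with $\mathbf w_T^\top\mathbf x_n=1$ for $n\in T$. For fixed $T$ and $k\notin T$, the vector $\mathbf w_T$ does not depend on $\mathbf x_k$. By Fubini's theorem, $\mathbf w_T^\top\mathbf x_k=1$ holds only on a null set. Outside these finitely many null sets, $\mathcal S=T$.

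**(ii) $\sum_t\|\mathbf z(t)\|^2<\infty$, and every $u_n(t)\to\infty$.** Smoothness gives
$$
\mathcal L(\mathbf w(t+1))\le\mathcal L(\mathbf w(t))-\eta_t(1-\beta\eta_t/2)\|\mathbf z(t)\|^2,
$$
and summing proves the first claim. Then $\varphi(u_n(t))\le\hat{\mathbf w}^\top\mathbf z(t)\to0$, so by Definition 1 the sequence $u_n(t)$ is bounded below. For $s>0$, every term of $\mathcal L$ decreases along $\hat{\mathbf w}$, and so
$$
\ell(u_n(t))-\ell(u_n(t)+s)\le\mathcal L(\mathbf w(t))-\mathcal L(\mathbf w(t)+s\hat{\mathbf w})\le s\,\hat{\mathbf w}^\top\mathbf z(t)+\tfrac\beta2s^2\|\hat{\mathbf w}\|^2 .
$$
A finite limit point $u^*$ of $u_n(t)$ would thus satisfy $\ell(u^*)-\ell(u^*+s)=O(s^2)$, contradicting $\ell'(u^*)<0$.

**(iii) Local shape of the tail.** Since $h'\to0$, we have $h(u)=o(u)$, $H_t=o(g_t)$ and $h_{t+1}-h_t=o(\delta_t)$. For each fixed $s\in\mathbb R$, the mean value theorem gives
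$$
f(u+sh(u))-f(u)=s\,h(u)/h(\tilde u)\to s\qquad(u\to\infty), \tag{6}
$$
because $|\tilde u-u|\le|s|h(u)$ implies $h(\tilde u)-h(u)=o(h(u))$.

**(iv) Summability.** For every $\theta>1$,
$$
\sum_t\delta_t^2<\infty\qquad\text{and}\qquad\sum_t\eta_te^{-f(\theta g_t)}<\infty. \tag{7}
$$
Indeed, $uf'(u)/\log u\to\infty$ implies that, for large $u$,
$$
f(u)\ge2\log u\qquad\text{and}\qquad f(\theta u)-f(u)\ge2\log u. \tag{8}
$$
By (3), $\delta_t=O(g_t^{-2})$, and the terms of both series are $O(\delta_t/g_t^2)=O(1/g_t-1/g_{t+1})$.

### C.2 Distance from a moving disc

Let $\mathbf Q$ be the orthogonal projection onto $V$, and let $\mathbf r(t)=\mathbf w(t)-g_t\hat{\mathbf w}-h_t\mathbf a$. Then $\mathbf r(t+1)-\mathbf r(t)=\mathbf A_t+\mathbf B_t$, where
$$
\mathbf A_t=\sum_{n\in\mathcal S}\big(\eta_t\varphi(u_n(t))-\delta_t\alpha_n\big)\mathbf x_n-(h_{t+1}-h_t)\mathbf a\in V,\qquad
\mathbf B_t=\eta_t\sum_{n\notin\mathcal S}\varphi(u_n(t))\,\mathbf x_n .
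$$
This increment equals $\eta_t\mathbf z(t)+O(\delta_t)$, so it is square summable by (ii) and (7).

Fix $\varepsilon>0$. Let $\boldsymbol\pi_t$ be the point nearest to $\mathbf r(t)$ in the disc $\{\mathbf y\in V:\|\mathbf y\|\le\varepsilon H_t\}$, and put $\mathbf e_t=\mathbf r(t)-\boldsymbol\pi_t$. The discs are nested, so $\|\mathbf e_{t+1}\|\le\|\mathbf r(t+1)-\boldsymbol\pi_t\|$. That is,
$$
\|\mathbf e_{t+1}\|^2\le\|\mathbf e_t\|^2+2\mathbf e_t^\top\mathbf A_t+2\mathbf e_t^\top\mathbf B_t+\|\mathbf A_t+\mathbf B_t\|^2. \tag{9}
$$

**Step 1: $\mathbf e_t^\top\mathbf A_t\le-c\,\delta_t\|\mathbf Q\mathbf e_t\|$ for some $c>0$.** This is trivial if $\mathbf Q\mathbf e_t=0$. Otherwise $\|\mathbf Q\mathbf r(t)\|>\varepsilon H_t\ge\varepsilon h_t$, and both $\mathbf Q\mathbf e_t$ and $\mathbf Q\mathbf r(t)$ are positive multiples of one unit vector $\boldsymbol\xi\in V$. For $n\in\mathcal S$ we have $u_n(t)=g_t+h_t\mathbf a^\top\mathbf x_n+\mathbf r(t)^\top\mathbf x_n$. By (ii), (3) and the definition of $\mathbf a$,
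$$
p_n:=\frac{\eta_t\varphi(u_n(t))}{\delta_t\alpha_n}=(1+o(1))\exp\big(\mathbf a^\top\mathbf x_n+f(g_t)-f(u_n(t))\big).
$$
Since $f$ is increasing, (6) shows that for each fixed $s\ge0$,
$$
\mathbf r(t)^\top\mathbf x_n\ge sh_t\ \Rightarrow\ p_n\le e^{-s}+o(1),\qquad
\mathbf r(t)^\top\mathbf x_n\le-sh_t\ \Rightarrow\ p_n\ge e^{s}-o(1). \tag{10}
$$
Taking $s=0$ gives $(p_n-1)\,\boldsymbol\xi^\top\mathbf x_n\le o(1)$ for every $n\in\mathcal S$.

The support vectors span $V$. So there is a $\sigma>0$, depending only on the data, such that $|\boldsymbol\xi^\top\mathbf x_k|\ge\sigma$ for some $k\in\mathcal S$. For this index, (10) with $s=\varepsilon\sigma$ gives
$$
(p_k-1)\,\boldsymbol\xi^\top\mathbf x_k\le-\sigma(1-e^{-\varepsilon\sigma})+o(1).
$$
With $c=\frac12\sigma(1-e^{-\varepsilon\sigma})\min_{n\in\mathcal S}\alpha_n$, we conclude that
$$
\boldsymbol\xi^\top\mathbf A_t/\delta_t=\sum_{n\in\mathcal S}\alpha_n(p_n-1)\,\boldsymbol\xi^\top\mathbf x_n+o(1)\le-c .
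$$

**Step 2: $\mathbf e_t^\top\mathbf B_t\le O(\eta_te^{-f(\theta g_t)})\|\mathbf e_t\|$ for some $\theta>1$.** Choose $\theta>1$ smaller than $\hat{\mathbf w}^\top\mathbf x_n$ for all $n\notin\mathcal S$. Since $h_t\mathbf a+\boldsymbol\pi_t=O(H_t)=o(g_t)$,
$$
u_n(t)\ge\theta g_t+\mathbf e_t^\top\mathbf x_n\qquad(n\notin\mathcal S).
$$
A term of $\mathbf e_t^\top\mathbf B_t$ is positive only if $\mathbf e_t^\top\mathbf x_n>0$. In that case $u_n(t)\ge\theta g_t$, so $\varphi(u_n(t))\le2e^{-f(\theta g_t)}$.

**Step 3: summation.** Let $Y_t=1+\|\mathbf e_t\|^2$. By (7), (9) and Steps 1 and 2,
$$
Y_{t+1}\le(1+\zeta_t)Y_t-2c\,\delta_t\|\mathbf Q\mathbf e_t\|
$$
for a summable sequence $\zeta_t\ge0$. Thus $Y_t/\prod_{s<t}(1+\zeta_s)$ is eventually non-increasing, and $Y_t$ converges. Summing the same inequality gives $\sum_t\delta_t\|\mathbf Q\mathbf e_t\|<\infty$.

In particular $\mathbf e_t$ is bounded, so $\mathbf w(t)=g_t\hat{\mathbf w}+o(g_t)$ and $u_n(t)\ge\theta g_t$ for all $n\notin\mathcal S$. By (7), $\sum_t\|\mathbf B_t\|<\infty$. The vector $(\mathbf I-\mathbf Q)\mathbf e_t=(\mathbf I-\mathbf Q)\mathbf w(t)$ has increments $(\mathbf I-\mathbf Q)\mathbf B_t$. It therefore converges to some $\mathbf b\perp V$, which does not depend on $\varepsilon$.

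Since $Y_t$ converges, $\|\mathbf Q\mathbf e_t\|$ converges as well. Its limit is $0$ because $\sum_t\delta_t=\infty$. Hence $\|\mathbf r(t)-\mathbf b\|\le\varepsilon H_t+o(1)$. As $H_t\ge H_{t_0}>0$ and $\varepsilon$ was arbitrary, $\mathbf r(t)=\mathbf b+o(H_t)$. ∎

## D Calculation of Convergence Rates

### D.1 Proof of Corollary 1

Put $\tau=\log t$ and $\Lambda=\log(\nu\tau^{1-1/\nu})=O(\log\tau)$. Then $g(t)=\tau^{1/\nu}\big(1+\Lambda/(\nu\tau)\big)$, so $g(t)^\nu=\tau+\Lambda+o(1)$. This identity and direct differentiation give
$$
e^{-g(t)^\nu}=(1+o(1))\frac{\tau^{1/\nu-1}}{\nu t},\qquad g'(t)=(1+o(1))\frac{\tau^{1/\nu-1}}{\nu t}.
$$
Thus $g_t=g(t)$ satisfies (3) with $\kappa=\eta$, and $\mathbf a$ does not depend on $\nu$. Here $h_t=g(t)^{1-\nu}/\nu$. It tends to $0$ if $\nu>1$, equals $1$ if $\nu=1$, and eventually increases to infinity if $\nu<1$. Theorem 3 gives the three cases. ∎

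### D.2 Proof of Corollary 2

Take $\kappa=1$, $g_0=u_0$ and $g_{t+1}=g_t+\eta_te^{-f(g_t)}$. This sequence tends to infinity, since the step sizes are bounded below. Let $\boldsymbol\rho=\mathbf w(t)-g_t\hat{\mathbf w}$. By Theorem 3, $\boldsymbol\rho=O(H_t)=o(g_t)$, so the smallest prediction is attained on $\mathcal S$. Expanding $\|\mathbf w(t)\|$ gives
$$
\Gamma(t)=\frac{\gamma}{g_t}\Big(\gamma^2\hat{\mathbf w}^\top\boldsymbol\rho-\min_{n\in\mathcal S}\mathbf x_n^\top\boldsymbol\rho\Big)+O\big(H_t^2/g_t^2\big). \tag{11}
$$
Also $\sum_{s<t}\eta_s=\sum_{s<t}\delta_se^{f(g_s)}\le g_te^{f(g_t)}$. With (8), this yields
$$
\log t\le f(g_t)+\log g_t+O(1)\le f(2g_t). \tag{12}
$$

*Part 1.* If $f'\to\infty$, then $H_t$ is bounded, so $\Gamma(t)=O(1/g_t)$ by (11). By (12), $g_t\ge\frac12f^{-1}(\log t)$.

*Part 2.* If $f$ is concave, then $H_t=h_t$. Insert Theorem 3 into (11), using $\mathbf b\perp V$ and $\sum_{n\in\mathcal S}\alpha_n=\|\hat{\mathbf w}\|^2=\gamma^{-2}$. This gives
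$$
\Gamma(t)=\frac{C+o(1)}{g_tf'(g_t)}.
$$
Since $f'$ is bounded, $e^{f(g_{t+1})}-e^{f(g_t)}=O(\delta_te^{f(g_t)})=O(1)$. Hence $f(g_t)\le\log t+O(1)$. By concavity $(g_t-u_0)f'(g_t)\le f(g_t)-f(u_0)$, so $g_tf'(g_t)\le(1+o(1))\log t$. As $\Gamma\ge0$, this proves the lower bound. For $f(u)=u$, the bound $g_t\le\log t+O(1)$ and (12) give $g_t/\log t\to1$, so $\Gamma(t)\log t\to C$.

Finally, $C=0$ only if all the $\alpha_n$ are equal. For distinct $j,k\in\mathcal S$ this forces $(\mathbf x_j-\mathbf x_k)^\top\sum_{n\in\mathcal S}\mathbf x_n=0$. For each of the finitely many choices of $\mathcal S$, $j$ and $k$, this is a nontrivial polynomial equation in the data, so it holds only on a null set. ∎
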